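\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Exactly Distribution-Free and Efficient Inference for Count Data Using $L_2$ Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies log-linear regression for counts that are binomial thinnings of an arbitrary unknown count variable, and hence may be under- or overdispersed. We construct a randomized distance function that is exactly chi-squared at the true parameter, for every sample size, design and count distribution. Its level sets are asymptotically the Wald ellipsoids of a robust minimum distance estimator. Under a mild tail condition this estimator attains the semiparametric information bound, and it matches maximum likelihood in Poisson, negative binomial and binomial regression. The construction rests on a characterization valid for any model of independent and identically distributed data. An asymptotically linear statistic can be made exactly distribution-free by an asymptotically negligible modification if and only if its influence function is a limit of H\'ajek projections of bounded unbiased estimators of zero. Neither an invariance group nor a sufficient statistic is required.
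\end{abstract}

\section{Introduction}
Poisson regression is the standard model for count data, and its equality of mean and variance often fails. One remedy is a larger parametric family, such as the negative binomial or generalized Poisson family. This gives efficient inference when the family is correct. Another is quasi-likelihood \citep{GMT}, which is valid more widely, but only asymptotically and in general at a loss of efficiency. For continuous responses there is no need to choose. In a linear model with an unknown error density, rank tests have a known null distribution at every sample size, and they can also be asymptotically efficient \citep{Hajek,HW}.

The minimum distance (MD) method of \citet{Wolfowitz} has a similar appeal for continuous responses, where distances built from weighted empirical processes of residuals give robust estimators without knowledge of the error distribution \citep{Koul}. \citet{Kim} carried the Cram\'er--von Mises (CvM) distance over to Poisson and generalized Poisson regression, with the aim of robust and efficient estimation. His distance, however, requires a parametric count distribution. The obstacle is that counts have no identically distributed residuals: no invertible transformation turns a Poisson variable into one with another mean.

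This article shows that exact distribution-freeness, efficiency and robustness are nevertheless available together for count regression. We first answer a general question: which statistics can be made exactly distribution-free without changing their first-order behavior? Theorem \ref{thm:general} gives a necessary and sufficient condition, with no assumption on the null hypothesis. We then apply the construction to counts, with binomial thinning in the role of residuals. The resulting confidence regions have exactly the nominal coverage (Theorem \ref{thm:main}) and are asymptotically efficient (Theorem \ref{thm:eff}). They use auxiliary randomization, which exactness requires for discrete data, and its effect vanishes asymptotically. The point estimator is not randomized.

Section \ref{sec:review} reviews earlier work, and Section \ref{sec:one} proves the general theorem on a one-sample setup. Section \ref{sec:reg} introduces the regression model. Sections \ref{sec:md} and \ref{sec:robust} treat the MD estimator, the exact distance function and robustness. Section \ref{sec:eff} identifies the information that these procedures attain.

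\section{MD estimation and exact inference}
\subsection{Selection of the distance function}\label{sec:review}
A test is \emph{similar} if its rejection probability equals the nominal level under every null distribution. The classical sources of such tests are invariance and conditioning on a sufficient statistic. \citet{HW} showed that when the null hypothesis is generated by a group, its maximal invariant retains the semiparametric information under suitable conditions. Without such structure, the literature has concentrated on whether similar or unbiased tests with nontrivial power exist; see \citet{Linnik} for exponential families, \citet{McCormack} for multinomial models, and \citet{ZRW} for exact $p$-values under composite hypotheses.

Other work relaxes exactness. \citet{RW} obtained conservative and efficient intervals for a bounded mean. Studentized permutation tests \citep{CR} are exact on the invariant part of the null hypothesis, and sign-flipping tests for overdispersed regression \citep{HGF} are in general exact only asymptotically. Robust estimators for count regression, such as that of \citet{VY}, are calibrated to a specified distribution. Nonparametric mixture likelihood \citep{Aitkin} covers overdispersion only.

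Our distance function uses several known ideas. The telescoping sum in Lemma \ref{lem:gauss} is the heat-equation proof of the central limit theorem (CLT), in the pathwise form familiar from hedging \citep{Bick,SV}. Related betting strategies yield conservative intervals \citep{VO}. Here the sum is applied to a whole density, and its remainder is absorbed exactly. Thinning as the discrete analogue of scaling is taken from \citet{SvH}, and the use of a small pilot sample from \citet{Bickel}. The regularized weighting of infinitely many moment conditions follows \citet{CF}. \citet{Newey} showed that moment conditions yield efficiency when they satisfy a spanning condition; for our model that condition is Lemma \ref{lem:span}.

\subsection{Exact inference on a one-sample setup}\label{sec:one}
Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell^2$ or operator norm, and $\|\cdot\|_P$ for the $L_2(P)$ norm. Let $\phi(\cdot;\Omega)$ be the $N(0,\Omega)$ density on $\R^p$, and let $\phi:=\phi(\cdot;\Id)$.

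Fix $\sigma\in(0,1/4)$. For a sequence $v=(v_1,\dots,v_M)$ in $\R^p$, put
\[
S_m:=\sum_{b\le m}v_b,\qquad V_m:=\sum_{b\le m}v_bv_b'.
\]
Let $\tau$ be the first $m$ for which $|S_m|>1/\sigma$ or $\|V_m\|>1-3\sigma$, with $\tau=M$ if there is none. Let $\kappa:=(1-\sigma)^{1+p/2}$.

\begin{lem}\label{lem:gauss}
There is $\delta=\delta(\sigma,p)>0$ such that to every $v$ with $\max_b|v_b|\le\delta$ one can measurably assign a probability density $q_v$ on $\R^p$ with the following properties.
\begin{itemize}
\item[(i)] If $v$ is any martingale difference sequence bounded by $\delta$, then $\E q_v(z)=\phi(z)$ for all $z$.
\item[(ii)] For all $v$ and $z$, $q_v(z)\ge\kappa\,\phi\big(z-S_\tau;(1-\sigma)\Id-V_\tau\big)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $u(z;x,V):=\phi(z-x;(1-\sigma)\Id-V)$ on the compact convex set
\[
D:=\{(x,V):|x|\le1+1/\sigma,\ 0\preceq V\preceq(1-2\sigma)\Id\}.
\]
If $\delta^2\le\sigma$, then $(S_m,V_m)\in D$ for all $m\le\tau$. Define
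\[
q_v(z):=\phi(z)+\kappa\sum_{b\le\tau}v_b'\nabla_xu(z;S_{b-1},V_{b-1}).
\]
This integrates to one because $\int\nabla_xu\,dz=0$. Property (i) holds because the event $\{b\le\tau\}$ and the gradient are determined by $v_1,\dots,v_{b-1}$. It remains to prove (ii), which also gives $q_v\ge0$.

On $D$ the covariance matrix lies between $\sigma\Id$ and $(1-\sigma)\Id$. Hence every derivative of $u$ in $(x,V)$ of order at most three is bounded by a constant multiple of $\phi(z)$. By the heat equation, the derivative of $u$ with respect to $V$ in the direction $v_bv_b'$ equals $-\frac12v_b'(\nabla_x^2u)v_b$. The terms of order $|v_b|^2$ in Taylor's formula therefore cancel, and for $b\le\tau$,
\[
\big|u(z;S_b,V_b)-u(z;S_{b-1},V_{b-1})-v_b'\nabla_xu(z;S_{b-1},V_{b-1})\big|\le K|v_b|^3\phi(z),
\]
where $K=K(\sigma,p)$. Now $\sum_{b\le\tau}|v_b|^3\le\delta\operatorname{tr}V_\tau\le\delta p$ and $\kappa u(z;0,0)\le(1-\sigma)\phi(z)$. Summing over $b$ gives
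\[
q_v(z)\ge\kappa u(z;S_\tau,V_\tau)+(\sigma-K\delta p)\phi(z).
\]
Take $\delta=\min\{\sqrt\sigma,\sigma/(Kp)\}$.
\end{proof}

We draw a vector $T(v)$ from $q_v$ as follows. Let $\mathcal E$ be an event of probability $\kappa$ and let $\zeta\sim N(0,\Id)$, independent of each other and of the data. On $\mathcal E$, set
\begin{equation}\label{eq:T}
T(v):=S_\tau+\{(1-\sigma)\Id-V_\tau\}^{1/2}\zeta.
\end{equation}
Off $\mathcal E$, use an independent uniform variable to draw $T(v)$ from the density $\{q_v-\kappa u(\cdot;S_\tau,V_\tau)\}/(1-\kappa)$. By the lemma, $T(v)$ is \emph{exactly} $N(0,\Id)$ for every martingale difference sequence bounded by $\delta$.

Now let $Z_1,\dots,Z_n$ be independent and identically distributed (iid) with law $P$ on an arbitrary measurable space. Throughout, $r:=\lceil\log n\rceil$. The first $\lceil\sqrt n\rceil$ indices form the \emph{pilot} $I_0$. The remaining indices are cut into as many blocks $I_1,\dots,I_M$ of size $r$ as possible, so that $Mr/n\to1$. We take $\sigma=\sigma_n\to0$ so slowly that $r/\sqrt M\le\delta(\sigma_n,p)$ for all large $n$. For the finitely many $n$ at which a construction below is unavailable, we set $T=\zeta$.

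For an $\R^p$-valued $\psi$ with $P\psi=0$ and $P\psi\psi'=\Id$, write
\[
\Delta_n:=n^{-1/2}\sum_{i=1}^n\psi(Z_i),\qquad \eta_b:=r^{-1/2}\sum_{i\in I_b}\psi(Z_i).
\]

\begin{lem}\label{lem:blocks}
Let $v_b$ be a function of the pilot and of block $I_b$, the same function for all $b$, with $|v_b|\le r/\sqrt M$. Suppose that, conditionally on the pilot, $v_1$ has mean zero and $\sqrt Mv_1-\eta_1$ has second moment $o_p(1)$. Then, for any $\epsilon_n=o_p(1)$,
\begin{gather*}
\max_m|S_m|=O_p(1),\qquad \max_m\|V_m-(m/M)\Id\|=o_p(1),\\
\max_{m\ge(1-\epsilon_n)M}|S_m-\Delta_n|=o_p(1).
\end{gather*}
Consequently, $T(v)=\Delta_n+o_p(1)$.
\end{lem}
\begin{proof}
Let $e_b:=v_b-M^{-1/2}\eta_b$. The Markov and Doob inequalities, conditionally on the pilot, show that $\sum_b|e_b|^2$ and $\max_m|\sum_{b\le m}e_b|$ are $o_p(1)$. By the Cauchy--Schwarz inequality, it suffices to prove the three claims with $M^{-1/2}\eta_b$ in place of $v_b$.

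The first and third then follow from Doob's inequality and $Mr/n\to1$. The variables $|\eta_1|^2$ are uniformly integrable in $r$, since they have mean $p$ and converge in law to $\chi_p^2$. The weak law of large numbers thus gives $V_{\lfloor tM\rfloor}\to t\Id$ in probability for each $t$. Monotonicity in $t$ makes this uniform.

The first two claims imply $\tau/M\to1$ in probability. Hence $V_\tau=\Id+o_p(1)$ and $S_\tau=\Delta_n+o_p(1)$. Since $\kappa\to1$, the last assertion follows from \eqref{eq:T}.
\end{proof}

Let $\cP$ be any set of laws, to be thought of as a null hypothesis. An \emph{unbiased kernel} of degree $d$ is a bounded, symmetric, measurable function $h(z_1,\dots,z_d)$ with $Q^dh=0$ for all $Q\in\cP$. Its \emph{gradient} at $P\in\cP$ is its H\'ajek projection
\[
g(z):=d\,\E_Ph(z,Z_2,\dots,Z_d).
\]
Let $U_I$ be the $U$-statistic with kernel $h$ on an index set $I$. In the Hoeffding decomposition, the variance of the $k$th order part of $U_I$ is $\binom dk/\binom{|I|}k\le(d/|I|)^k$ times that of the $k$th order part of $h$. Therefore
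\begin{equation}\label{eq:hoeffding}
\E\Big(|I|^{1/2}U_I-|I|^{-1/2}\sum_{i\in I}g(Z_i)\Big)^2\le\frac{d^2\,\E h^2}{|I|}.
\end{equation}
Summing over coordinates extends this to kernels with values in $\R^p$ or $\ell^2$.

\begin{thm}\label{thm:general}
Let $\cP_1\subset\cP$. Let $R_n$ be $\R^p$-valued statistics such that, under every $P\in\cP_1$,
\[
R_n=n^{-1/2}\sum_{i=1}^n\psi_P(Z_i)+o_p(1),\qquad P\psi_P=0,\quad P\psi_P\psi_P'=\Id.
\]
The following statements are equivalent.
\begin{itemize}
\item[(i)] There are randomized statistics $T_n$ that are exactly $N(0,\Id)$ for every $n$ and every $P\in\cP$, and satisfy $T_n-R_n=o_p(1)$ under every $P\in\cP_1$.
\item[(ii)] For some $\alpha\in(0,1)$ and each $j\le p$, there are tests $\varphi_{nj}$ with $\E_P\varphi_{nj}=\alpha$ for every $n$ and every $P\in\cP$, such that $\varphi_{nj}-\ind(R_{nj}>z_\alpha)=o_p(1)$ under every $P\in\cP_1$. Here $z_\alpha$ is the upper standard normal quantile.
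\item[(iii)] There is a countable set of unbiased kernels such that, for every $P\in\cP_1$, the coordinates of $\psi_P$ lie in the closed linear span in $L_2(P)$ of their gradients at $P$.
\end{itemize}
\end{thm}
\begin{proof}
(i)$\Rightarrow$(ii). Let $\varphi_{nj}$ be the conditional probability of $\{T_{nj}>z_\alpha\}$ given the data.

(ii)$\Rightarrow$(iii). The symmetrizations of $\varphi_{nj}-\alpha$ form a countable set of unbiased kernels. Fix $P\in\cP_1$ and denote their gradients by $g_{nj}$. Let $c\in L_2(P)$ have mean zero and be orthogonal to all of them. By the bivariate CLT and uniform integrability,
\[
0=n^{-1/2}P(g_{nj}c)=\E\Big[(\varphi_{nj}-\alpha)\,n^{-1/2}\sum_{i=1}^nc(Z_i)\Big]\longrightarrow\frac{e^{-z_\alpha^2/2}}{\sqrt{2\pi}}\,P(\psi_{P,j}\,c).
\]
Thus $c$ is orthogonal to $\psi_{P,j}$, which proves (iii).

(iii)$\Rightarrow$(i). Replacing a kernel by its $U$-statistic raises its degree without changing its gradient, so kernels of different degrees can be added. Enumerate as $h_1,h_2,\dots$ the $\R^p$-valued kernels whose coordinates are rational combinations of the given ones. Let $d_j$ be the degree of $h_j$. Choose $K_n\to\infty$ so slowly that $K_n\le r$ and
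\[
d_j(1+\sup|h_j|)\le r^{1/4}\qquad\text{for }j\le K_n.
\]
On a block of size $r$, let $H_j$ be $\sqrt r$ times the $U$-statistic with kernel $h_j$. Cut the pilot into blocks of size $r$, and let $\hat\jmath\le K_n$ minimize the average of $1\wedge|H_j-R_r|$ over these blocks. Put $v_b:=M^{-1/2}H_{\hat\jmath}$, computed on $I_b$, and $T_n:=T(v)$.

We have $|v_b|\le r/\sqrt M$. Under every $P\in\cP$, the $v_b$ are independent with mean zero given the pilot. Hence $T_n$ is exactly $N(0,\Id)$.

Now fix $P\in\cP_1$, and let $g_j$ be the gradient of $h_j$. By Chebyshev's inequality, \eqref{eq:hoeffding} and the expansion of $R_r$, the minimized average differs by $o_p(1)$, uniformly in $j\le K_n$, from
\[
a_n(j):=\E\Big[1\wedge\Big|r^{-1/2}\sum_{i=1}^r(g_j-\psi_P)(Z_i)\Big|\Big]\le\|g_j-\psi_P\|_P.
\]
So $a_n(\hat\jmath)=o_p(1)$ by (iii).

Consider any subsequence and any $j_n\le K_n$ with $\|g_{j_n}-\psi_P\|_P\ge\epsilon>0$. Some coordinate of $g_{j_n}-\psi_P$ has variance at least $\epsilon^2/p$. That coordinate satisfies the Lindeberg condition, because $|g_{j_n}|\le r^{1/4}$ and $\psi_P\in L_2(P)$. Thus $a_n(j_n)$ cannot tend to zero. It follows that $\|g_{\hat\jmath}-\psi_P\|_P=o_p(1)$. Together with \eqref{eq:hoeffding}, this verifies the hypothesis of Lemma \ref{lem:blocks}, and so $T_n=R_n+o_p(1)$.
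\end{proof}

\begin{rem}
Condition (iii) is immediate when $\cP$ is defined by $P^dh=0$ for a bounded kernel $h$ and $R_n$ is the studentized nondegenerate $U$-statistic. This covers the mean of a bounded variable, Kendall's tau, and the nonparametric Behrens--Fisher problem. In each case the usual test has an asymptotically equivalent version that is similar on the whole null hypothesis.

If $\cP$ is convex, as in a mixture model, differentiating $\{P+t(Q-P)\}^dh=0$ at $t=0$ gives $Qg=0$ for all $Q\in\cP$. Then (iii) asks that $\psi_P$ be approximable by bounded unbiased estimating functions. For an unbounded mean there are none, in agreement with \citet{BS}.
\end{rem}

\begin{rem}
On a finite sample space, unbiased kernels correspond to polynomials vanishing on $\cP$. Thus (iii) says that $\psi_P$ is normal to the Zariski tangent space of $\cP$ at $P$.

For example, take pairs of independent Poisson counts with means $\lambda$ and $\theta\lambda$, and record only whether each count is zero. The two probabilities satisfy $p_2=p_1^\theta$. If $\theta_0=a/b$ is rational, the polynomial $p_2^b-p_1^a$ verifies (iii) for the Wald statistic of $\theta=\theta_0$. If $\theta_0$ is irrational, no nonzero polynomial in $(p_1,p_2)$ vanishes on the null curve, and every similar test has constant power.
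\end{rem}

\subsection{Extension to count regression}\label{sec:reg}
Let $b(k;y,\theta)$ be the probability that a binomial$(y,\theta)$ variable equals $k$. The \emph{thinning} of a summable sequence $\nu$ on $\{0,1,\dots\}$ is
\[
(\theta\circ\nu)(k):=\sum_y\nu(y)\,b(k;y,\theta),\qquad0<\theta\le1.
\]
It satisfies $\theta_1\circ(\theta_2\circ\nu)=(\theta_1\theta_2)\circ\nu$. We observe iid copies $Z_i=(X_i,Y_i)$ of $Z=(X,Y)$, where $X\in\R^p$ and
\begin{equation}\label{eq:model}
Y\mid X,J\ \sim\ \text{binomial}\big(J,\rho(X)\big),\qquad\rho(x)=e^{a_0+x'\beta_0}\le1.
\end{equation}
The unobserved count $J$ is independent of $X$. Its probability mass function (pmf) $\pi$, the intercept $a_0$ and the law of $X$ are unknown. Given $X$, the pmf of $Y$ is $f_{\rho(X)}$, where $f_\rho:=\rho\circ\pi$. Let $\cP(\beta_0)$ be the set of all such laws of $Z$ with slope $\beta_0$.

When the moments exist, $Y$ has conditional mean $\mu=\rho(X)\E J$ and conditional variance
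\[
\mu+\gamma\mu^2,\qquad\gamma=(\operatorname{Var}J-\E J)/(\E J)^2,
\]
and $\gamma$ may have either sign. For bounded predictors, \eqref{eq:model} contains Poisson regression with an arbitrary independent multiplicative random effect. This includes the negative binomial and Poisson--lognormal models, and constant zero inflation. A constant $J$ gives binomial regression with a logarithmic link.

Let $B\subset\R^p$ be a closed cube containing $\beta_0$. The asymptotic results use the following assumptions. The finite-sample result uses neither.
\begin{itemize}
\item[(\textbf{a.1})] $X$ is bounded and has a nonsingular covariance matrix, and $\beta_0$ is interior to $B$.
\item[(\textbf{a.2})] $0<\E J<\infty$ and $\bar\rho:=\operatorname{ess\,sup}\rho(X)<1$.
\end{itemize}

We compare two counts by thinning both to a common mean. Put
\[
\theta_{12}:=\frac1{1+e^{(x_1-x_2)'\beta}},\qquad\theta_{21}:=1-\theta_{12}.
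\]
Enumerate the boxes in $\R^{2p}$ with rational corners as $Q_1,Q_2,\dots$, and define the antisymmetric weights
\[
w_j(x_1,x_2):=e^{-|x_1-x_2|}\big[\ind\{(x_1,x_2)\in Q_j\}-\ind\{(x_2,x_1)\in Q_j\}\big].
\]
Let $h(z_1,z_2;\beta)\in\ell^2$ be the symmetric kernel with coordinates
\[
h_{jk}:=2^{-j-k}\,w_j(x_1,x_2)\{b(k;y_1,\theta_{12})-b(k;y_2,\theta_{21})\},\qquad j\ge1,\ k\ge0.
\]
Let $\cW_I(\beta)$ be its $U$-statistic on an index set $I$, and let $\cW(\beta):=\E h(Z_1,Z_2;\beta)$. The subscript $n$ stands for $I=\{1,\dots,n\}$.

Then $\|\cW_I(\beta)\|^2$ is a CvM-type distance of the kind used by \citet{Kim}. The indicator $\ind(Y_i=k)$ is replaced by its thinned version, and no model pmf appears. Let $\wt\beta_I$ be a measurable minimizer of this distance over $B$. Denote differentiation in $\beta$ by a dot, and put $\Gamma:=-\dot\cW(\beta_0)$, a linear map from $\R^p$ to $\ell^2$.

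\begin{lem}\label{lem:basic}
We have $\E[h(Z_1,Z_2;\beta_0)\mid X_1,X_2]=0$ and $\|h\|\le1$. Each derivative of $h$ in $\beta$ is bounded uniformly in $(z_1,z_2,\beta)$. Under \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})}, $\Gamma$ is injective, and for some $c_0>0$,
\begin{gather}
\|\cW(\beta)\|\ge c_0|\beta-\beta_0|\quad\text{for all }\beta\in B,\label{eq:ident}\\
\sup_B\|\cW_I-\cW\|+\sup_B\|\dot\cW_I-\dot\cW\|=O_p(|I|^{-1/2}),\label{eq:unif}\\
c_0|\wt\beta_I-\beta_0|\le2\sup_B\|\cW_I-\cW\|.\label{eq:prelim}
\end{gather}
\end{lem}
\begin{proof}
Given the predictors, the two binomial terms in $h_{jk}$ have means $f_{\rho(x_1)\theta_{12}}(k)$ and $f_{\rho(x_2)\theta_{21}}(k)$. The ratio of the two subscripts is
\begin{equation}\label{eq:ratio}
\exp\{(x_1-x_2)'(\beta_0-\beta)\},
\end{equation}
which proves the first claim. The bound $\|h\|\le1$ follows from $|h_{jk}|\le2^{-j-k}$. The identity
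\[
\theta\,\partial_\theta b(k;y,\theta)=k\,b(k;y,\theta)-(k+1)\,b(k+1;y,\theta)
\]
shows that an $l$th order derivative of $b(k;y_1,\theta_{12})$ in $\beta$ is at most $C_l(k+1)^l|x_1-x_2|^l$ in absolute value. The factors $2^{-k}$ and $e^{-|x_1-x_2|}$ absorb this growth.

Let $D_\beta(x_1,x_2):=f_{\rho(x_1)\theta_{12}}(0)-f_{\rho(x_2)\theta_{21}}(0)$. By antisymmetry, the $(j,0)$ coordinate of $\cW(\beta)$ is
\[
2^{1-j}\,\E\big[e^{-|X_1-X_2|}\,\ind\{(X_1,X_2)\in Q_j\}\,D_\beta(X_1,X_2)\big].
\]
Rational boxes determine finite signed measures, so $\cW(\beta)=0$ forces $D_\beta=0$ almost surely. The function $f_\rho(0)=\E(1-\rho)^J$ has a strictly negative derivative on $(0,1)$. By \eqref{eq:ratio}, $(X_1-X_2)'(\beta-\beta_0)=0$ almost surely, and hence $\beta=\beta_0$.

The derivative of $D_\beta$ at $\beta_0$ in a direction $a$ is a strictly positive function times $(x_1-x_2)'a$. The same argument therefore shows that $\Gamma a=0$ forces $a=0$. Compactness of $B$ now gives \eqref{eq:ident}.

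For a smooth $F:B\to\ell^2$, the fundamental theorem of calculus in each coordinate gives
\begin{equation}\label{eq:sobolev}
\sup_B\|F\|\le C\sum_{l\in\{0,1\}^p}\int_B\|\partial^lF(\beta)\|\,d\beta.
\end{equation}
Each derivative of $\cW_I-\cW$ is a centered $U$-statistic with a bounded kernel, so its second moment is $O(1/|I|)$ uniformly in $\beta$. This proves \eqref{eq:unif}. Finally, \eqref{eq:prelim} follows from \eqref{eq:ident}, $\cW(\beta_0)=0$ and $\|\cW_I(\wt\beta_I)\|\le\|\cW_I(\beta_0)\|$.
\end{proof}

We next choose the weighting of the coordinates of $\cW_I$. Let $P_\beta$ be the law \eqref{eq:model} with slope $\beta$ near $\beta_0$ and everything else fixed, and let $P:=P_{\beta_0}$. The model for $(X,J,Y)$ has a continuously differentiable root density and continuous information $\E[J\rho(1-\rho)^{-1}XX']$. It is therefore differentiable in quadratic mean, and so is $P_\beta$ \citep[Lemma 7.6 and Section 25.5.2]{vdV}, with score
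\[
s(Z)=X\,\E\Big[\frac{Y-\rho(X)J}{1-\rho(X)}\,\Big|\,Z\Big].
\]
Let $g(z):=2\E h(z,Z_2;\beta_0)$, with covariance operator $\Sigma$. Let $\cG$ be the closed span of the coordinates of $g$ in $L_2(P)$, and let $\wt s$ be the coordinatewise projection of $s$ onto $\cG$. Define
\[
\cI:=\E\,\wt s\,\wt s\,',\qquad\psi:=\cI^{-1/2}\wt s.
\]
The next lemma shows that $\cI$ is invertible. From now on, $\Delta_n$ and $\eta_b$ refer to this $\psi$.

For an index set $I$, let $\wh g_i:=2(|I|-1)^{-1}\sum_{l\in I\setminus\{i\}}h(Z_i,Z_l;\wt\beta_I)$ and
\[
\wh\Gamma:=-\dot\cW_I(\wt\beta_I),\qquad\wh\Sigma:=|I|^{-1}\sum_{i\in I}\wh g_i\otimes\wh g_i,\qquad\wh\Omega:=(\wh\Sigma+r^{-1/2})^{-1}.
\]
The weighting operator is
\[
A_I:=(\wh\Gamma^*\wh\Omega\wh\Gamma)^{-1/2}\,\wh\Gamma^*\wh\Omega:\ \ell^2\to\R^p,
\]
where $*$ denotes the adjoint and the Moore--Penrose inverse is used if necessary. Since $A_I\wh\Omega^{-1}A_I^*\preceq\Id$, we have $\|A_I\|\le r^{1/4}$ for all data.

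\begin{lem}\label{lem:A}
Assume \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})}. Then $\cI$ is positive definite. There are nonrandom operators $\bar A_n$ with $\|\bar A_n\|\le r^{1/4}$ such that, for $|I|\ge\sqrt n$,
\[
\|A_I-\bar A_n\|=O_p(r^2|I|^{-1/2}),\qquad\|\bar A_ng-\psi\|_P\to0,\qquad\bar A_n\Gamma\to\cI^{1/2}.
\]
\end{lem}
\begin{proof}
Define $K:L_2(P)\to\ell^2$ by $Kc:=\E[gc]$. Then $\Sigma=KK^*$, and $\cG$ is the closure of the range of $K^*$. Differentiating $P_\beta^2h(\cdot;\beta)=0$ at $\beta_0$ gives $\Gamma a=K(a's)=K(a'\wt s\,)$. As $\Gamma$ is injective, $\cI$ is positive definite. By the spectral theorem, as $\epsilon\downarrow0$,
\[
\Gamma^*(\Sigma+\epsilon)^{-1}g=K^*K(K^*K+\epsilon)^{-1}s\to\wt s\quad\text{in }L_2(P).
\]
Taking covariances with $s$ gives $\Gamma^*(\Sigma+\epsilon)^{-1}\Gamma\to\cI$. Define $\bar A_n$ like $A_I$, with $\Gamma$ and $\Sigma$ in place of their estimates. The last two claims follow.

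By Lemma \ref{lem:basic}, $\|\wh\Gamma-\Gamma\|=O_p(|I|^{-1/2})$. The Lipschitz continuity of $h$ and a variance bound given $Z_i$ yield $|I|^{-1}\sum_i\|\wh g_i-g(Z_i)\|^2=O_p(1/|I|)$. Since $g$ is bounded, $\|\wh\Sigma-\Sigma\|=O_p(|I|^{-1/2})$. The resolvent identity then bounds the errors of $\wh\Omega$ and $\wh\Gamma^*\wh\Omega\wh\Gamma$ by $O_p(r|I|^{-1/2})$. The first claim follows, because the inverse square root is Lipschitz near $\cI$.
\end{proof}

\subsection{MD estimation for the count regression}\label{sec:md}
Define the MD estimator $\wh\beta$ as a measurable minimizer of $|A_n\cW_n(\beta)|^2$ over those $\beta\in B$ with $|\beta-\wt\beta_n|\le r/\sqrt n$.

\begin{thm}\label{thm:est}
Under \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})},
\[
\sqrt n(\wh\beta-\beta_0)=\cI^{-1/2}\Delta_n+o_p(1)\Rightarrow N(0,\cI^{-1}).
\]
\end{thm}
\begin{proof}
Lemma \ref{lem:A} and \eqref{eq:hoeffding} give $\sqrt nA_n\cW_n(\beta_0)=\Delta_n+o_p(1)$. By Lemma \ref{lem:basic}, uniformly in $|\beta-\beta_0|\le2r/\sqrt n$,
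\[
\cW_n(\beta)=\cW_n(\beta_0)-\Gamma(\beta-\beta_0)+O_p(r^2/n),
\]
and hence
\begin{equation}\label{eq:linear}
\sqrt nA_n\cW_n(\beta)=\Delta_n-A_n\Gamma\sqrt n(\beta-\beta_0)+o_p(1).
\end{equation}
Moreover, $A_n\Gamma=\cI^{1/2}+o_p(1)$. With probability tending to one, the domain of minimization lies in the above ball and contains $\beta_0+n^{-1/2}(A_n\Gamma)^{-1}\Delta_n$. The left side of \eqref{eq:linear} is thus $o_p(1)$ at $\wh\beta$, which proves the theorem.
\end{proof}

We now define the exact distance function. Near the pilot estimate it uses the pilot weights. Away from it, it uses the direction in which the pilot rejects $\beta$, which rules out distant spurious minima. For $u\in\ell^2$, let
\[
A(\beta)u:=\begin{cases}A_{I_0}u,&\text{if }|\beta-\wt\beta_{I_0}|\le1/r,\\[2pt]
\big(\langle\cW_{I_0}(\beta),u\rangle/\|\cW_{I_0}(\beta)\|,\,0,\dots,0\big)',&\text{otherwise,}\end{cases}
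\]
with $0/0=0$. Put
\[
v_b(\beta):=\sqrt{r/M}\,A(\beta)\cW_{I_b}(\beta),\qquad T_n(\beta):=T(v(\beta)),\qquad\cL(\beta):=|T_n(\beta)|^2.
\]
The same auxiliary variables are used for all $\beta$. Note that $|v_b(\beta)|\le r/\sqrt M$ for all data. Let $c_\alpha$ be the upper $\alpha$ quantile of $\chi^2_p$, and define
\[
C_n:=\{\beta\in B:\cL(\beta)\le c_\alpha\},\qquad E_n(c):=\{\beta:n(\beta-\wh\beta)'\cI(\beta-\wh\beta)\le c\}.
\]
The following is our main result for count data. Probabilities involving suprema are outer probabilities where necessary.

\begin{thm}\label{thm:main}
\textup{(i)} For every $n$ and every $\pi$, and conditionally on $X_1,\dots,X_n$, the vector $T_n(\beta_0)$ is exactly $N(0,\Id)$. Hence $\cL(\beta_0)\sim\chi_p^2$ and $\mathbb P(\beta_0\in C_n)=1-\alpha$.

\textup{(ii)} Under \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})}, for all finite $L$ and $c$,
\begin{gather}
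\sup_{\sqrt n|\beta-\beta_0|\le L}\big|T_n(\beta)-\cI^{1/2}\sqrt n(\wh\beta-\beta)\big|=o_p(1),\label{eq:local}\\
\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\inf_{\beta\in B,\ \sqrt n|\beta-\beta_0|>L}\cL(\beta)\le c\Big)=0.\label{eq:global}
\end{gather}
Consequently, for every $\epsilon>0$,
\[
\mathbb P\big\{E_n(c_\alpha-\epsilon)\subset C_n\subset E_n(c_\alpha+\epsilon)\big\}\to1.
\]
\end{thm}
\begin{proof}
Given the pilot and all predictors, the $v_b(\beta_0)$ are independent, and they have mean zero by Lemma \ref{lem:basic}. Lemma \ref{lem:gauss} gives (i).

For (ii) we may work on $\mathcal E$, whose probability tends to one. Write $S_m(\beta)$, $V_m(\beta)$ and $\tau=\tau(\beta)$ for the quantities built from $v(\beta)$. By \eqref{eq:T}, $|T_n(\beta)-S_\tau(\beta)|\le|\zeta|$ for all $\beta$. Decompose
\begin{equation}\label{eq:decomp}
S_m(\beta)=\frac mM\sqrt{Mr}\,A(\beta)\cW(\beta)+A(\beta)\xi_m(\beta),
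\end{equation}
where $\xi_m:=\sqrt{r/M}\sum_{b\le m}(\cW_{I_b}-\cW)$. Each derivative of $\xi_m(\beta)$ is a martingale in $m$ with uniformly bounded second moment. Doob's inequality and \eqref{eq:sobolev} give
\begin{equation}\label{eq:noise}
\max_m\sup_B\big(\|\xi_m\|+\|\dot\xi_m\|\big)=O_p(1).
\end{equation}

\emph{The drift.} By Taylor's formula, Lemma \ref{lem:A} and $\|A_{I_0}\|\le r^{1/4}$,
\begin{equation}\label{eq:drift1}
A_{I_0}\cW(\beta)=-\cI^{1/2}(\beta-\beta_0)+o_p(|\beta-\beta_0|)
\end{equation}
uniformly in $|\beta-\beta_0|\le2/r$. Since $\wt\beta_{I_0}-\beta_0=O_p(n^{-1/4})$, this covers the first case in the definition of $A(\beta)$ with probability tending to one. In the second case we then have $|\beta-\beta_0|\ge1/(2r)$, and
\[
|A(\beta)\cW(\beta)|\ge\|\cW(\beta)\|-2\sup_B\|\cW_{I_0}-\cW\|\ge c_0|\beta-\beta_0|-O_p(n^{-1/4}).
\]
Hence there is $c_1>0$ such that, with probability tending to one,
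\begin{equation}\label{eq:drift2}
|A(\beta)\cW(\beta)|\ge c_1|\beta-\beta_0|\quad\text{for all }\beta\in B.
\end{equation}

\emph{The region $|\beta-\beta_0|\le n^{-1/4}$.} With probability tending to one, $A(\beta)=A_{I_0}$ throughout this region. On that event, \eqref{eq:hoeffding} bounds the conditional $L_2$ distance between $\sqrt Mv_1(\beta_0)$ and $\eta_1$ by
\[
2r^{-1/4}+\|A_{I_0}g-\psi\|_P=o_p(1).
\]
So Lemma \ref{lem:blocks} applies to $v(\beta_0)$. Put $t:=\sqrt n(\beta-\beta_0)$. By \eqref{eq:decomp}--\eqref{eq:drift1}, uniformly in $m$ and $\beta$,
\[
S_m(\beta)=S_m(\beta_0)-(m/M)\cI^{1/2}t+o_p(|t|).
\]
Also $\sum_b|v_b(\beta)-v_b(\beta_0)|^2\le Cr^{3/2}n^{-1/2}$, so that $V_m(\beta)=(m/M)\Id+o_p(1)$ uniformly.

It follows that there is $\epsilon_n=o_p(1)$ such that each $\beta$ in the region satisfies either $|S_\tau(\beta)|>1/\sigma_n$ or $\tau\ge(1-\epsilon_n)M$. Uniformly in the second case, $V_\tau(\beta)=\Id+o_p(1)$ and
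\[
T_n(\beta)=\Delta_n-\cI^{1/2}t+o_p(1+|t|).
\]
With probability tending to one, the first case occurs for no $|t|\le L$. This and Theorem \ref{thm:est} prove \eqref{eq:local}. The two cases together prove \eqref{eq:global} for this region.

\emph{The region $|\beta-\beta_0|>n^{-1/4}$.} Suppose $|S_\tau(\beta)|\le1/\sigma_n$. Then $\tau=M$ or $\|V_\tau(\beta)\|>1/4$. As $|v_b|^2\le r^2/M$, both imply $\tau\ge M/(4r^2)$. By \eqref{eq:decomp}, \eqref{eq:noise} and \eqref{eq:drift2},
\[
|S_\tau(\beta)|\ge\frac{c_1\sqrt{Mr}}{4r^2}\,n^{-1/4}-O_p(r^{1/4}).
\]
Thus the infimum of $|S_\tau(\beta)|$ over the region tends to infinity in probability, which completes the proof of \eqref{eq:global}. The statement about $C_n$ follows from \eqref{eq:local}, \eqref{eq:global} and the tightness of $\sqrt n(\wh\beta-\beta_0)$.
\end{proof}

\begin{rem}
Because part (i) is conditional on the predictors, it also holds for fixed designs, and for mixed Poisson regression with unbounded predictors. It needs no moment of $Y$.
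\end{rem}

\subsection{Robustness of the MD estimator}\label{sec:robust}
The kernel $h$ is bounded in both the count and the predictor. The estimator is therefore protected against leverage points as well as outlying counts.

\begin{thm}\label{thm:robust}
Assume \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})}. Let $m$ of the pairs $(X_i,Y_i)$ be replaced by arbitrary predictor--count pairs, chosen with knowledge of the whole sample. The resulting estimator $\wh\beta^\dagger$ satisfies
\[
|\wh\beta^\dagger-\beta_0|\le\frac{8m}{c_0n}+O_p\Big(\frac{\log n}{\sqrt n}\Big),
\]
where the last term depends neither on $m$ nor on the replacements. If $m\le n^a$ for some $a<1/2$, then $\sqrt n(\wh\beta^\dagger-\wh\beta)=o_p(1)$.
\end{thm}
\begin{proof}
At most a fraction $2m/n$ of the terms of $\cW_n$ change, so $\sup_B\|\cW_n^\dagger-\cW_n\|\le4m/n$. Inequality \eqref{eq:prelim} holds for arbitrary data, and $|\wh\beta^\dagger-\wt\beta_n^\dagger|\le r/\sqrt n$ by definition. With \eqref{eq:unif}, this proves the first claim.

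Let $m\le n^a$. At any given $\beta$, the replacements change $\dot\cW_n$ and the covariance estimate by $O(m/n)$. Hence $\wt\beta_n^\dagger$, $\wh\Gamma^\dagger$ and $\wh\Sigma^\dagger$ still have errors $O_p(n^{-1/2})$, and Lemma \ref{lem:A} holds for $A_n^\dagger$. Since $\sqrt n\,r^{1/4}m/n\to0$, the expansion \eqref{eq:linear} and the rest of the proof of Theorem \ref{thm:est} hold with the same $\Delta_n$.
\end{proof}

\section{Efficiency under arbitrary dispersion}\label{sec:eff}
\subsection{The information bound}
It remains to show that the pairwise comparisons in $h$ lose no information. We use one more assumption.
\begin{itemize}
\item[(\textbf{a.3})] Either $\pi(k)$ is nonincreasing for all large $k$, or $\mathbb P\{\rho(X)=\bar\rho\}>0$.
\end{itemize}
The first alternative places no restriction on the rate of decay of $\pi$. The second holds for every $\pi$ when $X$ takes finitely many values.

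Let $\mathbb S$ be the set of integers $k\ge0$ with $\mathbb P(J\ge k)>0$. This is the support of $f_\rho$ for every $\rho<1$. Let $\underline\rho:=\operatorname{ess\,inf}\rho(X)>0$. The first alternative in (\textbf{a.3}) implies
\begin{equation}\label{eq:dom}
f_{\theta\rho}\le Cf_\rho\qquad\text{for }\theta\in[1/2,1],\ \rho\in[\underline\rho,\bar\rho].
\end{equation}
Indeed, $\rho f_\rho(k)=\E\,\pi(k+N)$, where $N$ is the number of failures before success $k+1$ in trials with success probability $\rho$. This number is stochastically decreasing in $\rho$, so $f_{\theta\rho}(k)\le2f_\rho(k)$ for large $k$. Compactness handles the finitely many other $k\in\mathbb S$.

We may replace $J$ by its thinning with some probability $\rho_1\in(\bar\rho,1)$ and divide $\rho(x)$ by $\rho_1$. This changes neither the laws $P_\beta$ nor \eqref{eq:dom}. We therefore assume that $\pi>0$ on $\mathbb S$.

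Let $\cT$ be the closed span in $L_2(P)$ of all bounded functions of $X$ and all functions $\E[l(J)\mid Z]$ with $l$ bounded. If $c$ is one of these functions and has mean zero, then $(1+tc)P\in\cP(\beta_0)$ for small $|t|$: this path perturbs the law of $X$ or of $J$. Thus $\cT$, apart from the constants, is the nuisance tangent space.

\begin{lem}\label{lem:span}
Under \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})}, $\cG$ contains the gradient at $P$ of every kernel that is unbiased for $\cP(\beta_0)$. If \textup{(\textbf{a.3})} also holds, then $\cG=\cT^\perp$.
\end{lem}
\begin{proof}
Differentiating the expectation of an unbiased kernel along $(1+tc)P$ shows that its gradient is orthogonal to $\cT$. In particular, $\cG\subset\cT^\perp$.

Let $c\in\cG^\perp$. We show that $c$ lies in the $L_1(P)$ closure of $\cT$, and in $\cT$ itself under (\textbf{a.3}). Since gradients are bounded, this proves both claims. We may assume that $\E[c\mid X]=0$.

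\emph{Step 1: elements of $\cT$.} For a sequence $\nu$ on $\mathbb S$, let $\|\nu\|_{[\rho]}^2:=\sum_{k\in\mathbb S}\nu(k)^2/f_\rho(k)$. Thinning is a contraction on $\ell^1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contract}
\|\theta\circ\nu\|_{[\theta\rho]}\le\|\nu\|_{[\rho]}.
\end{equation}
For summable $\nu$, define
\[
c_\nu(x,y):=\frac{\{(\rho(x)/\bar\rho)\circ\nu\}(y)}{f_{\rho(x)}(y)}.
\]
Then $\E|c_\nu|\le\sum_k|\nu(k)|$ and $\|c_\nu\|_P\le\|\nu\|_{[\bar\rho]}$.

Thinning is triangular with a nonzero diagonal. So if $\nu$ has finite support, then $\nu=\bar\rho\circ\nu_1$ for some $\nu_1$ with finite support in $\mathbb S$, and $c_\nu=\E[(\nu_1/\pi)(J)\mid Z]\in\cT$. By truncation, every $c_\nu$ lies in the $L_1$ closure of $\cT$, and $c_\nu\in\cT$ whenever $\|\nu\|_{[\bar\rho]}<\infty$.

\emph{Step 2: the structure of $c$.} Let $\nu_x:=c(x,\cdot)f_{\rho(x)}$. For almost every $x$, $\|\nu_x\|_{[\rho(x)]}<\infty$, and so $\nu_x$ is summable. Using $\E[c\mid X]=0$ and the antisymmetry of $w_j$, we obtain
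\begin{multline*}
0=\E[g_{jk}c]=2^{1-j-k}\,\E\big[e^{-|X_1-X_2|}\,\ind\{(X_1,X_2)\in Q_j\}\\
\times(\theta_{12}\circ\nu_{X_1}-\theta_{21}\circ\nu_{X_2})(k)\big].
\end{multline*}
Hence $\theta_{12}\circ\nu_{x_1}=\theta_{21}\circ\nu_{x_2}$ for almost all pairs, with $\theta_{12}$ and $\theta_{21}$ evaluated at $\beta_0$.

The transform $\check\nu(t):=\sum_k\nu(k)(1-t)^k$ is analytic on $(0,2)$, and the transform of $\theta\circ\nu$ is $\check\nu(\theta t)$. Moreover, $\rho(x_1)\theta_{12}=\rho(x_2)\theta_{21}\ge\underline\rho/2$. By Fubini's theorem, the function $t\mapsto\check\nu_x(t/\rho(x))$ on $(0,\underline\rho/2)$ is the same for all $x$ in a set $\mathcal X$ of full measure. We take $\mathcal X$ so that also $\|\nu_x\|_{[\rho(x)]}<\infty$ and $\rho(x)\in[\underline\rho,\bar\rho]$ on it. By analyticity,
\begin{equation}\label{eq:consistent}
\nu_x=\{\rho(x)/\rho(\bar x)\}\circ\nu_{\bar x}\qquad\text{for }x,\bar x\in\mathcal X\text{ with }\rho(x)\le\rho(\bar x).
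\end{equation}
If $\mathbb P\{\rho(X)=\bar\rho\}>0$, choose $\bar x\in\mathcal X$ with $\rho(\bar x)=\bar\rho$. Then $c=c_{\nu_{\bar x}}\in\cT$, and the proof is complete in this case.

\emph{Step 3: the general case.} For $\theta\in(1/2,1)$, choose $\bar x\in\mathcal X$ with $\rho(\bar x)\ge\theta\bar\rho$, and let $\nu^\theta:=\{\theta\bar\rho/\rho(\bar x)\}\circ\nu_{\bar x}$. Applying \eqref{eq:consistent} to $x$ and $\bar x$, in whichever order their values of $\rho$ allow, gives
\[
c_{\nu^\theta}(x,\cdot)=(\theta\circ\nu_x)/f_{\rho(x)}\qquad\text{for all }x\in\mathcal X.
\]
As $\theta\uparrow1$, $\theta\circ\nu_x\to\nu_x$ in $\ell^1$. By dominated convergence, $c_{\nu^\theta}\to c$ in $L_1(P)$, so $c$ lies in the $L_1$ closure of $\cT$.

Finally, suppose that \eqref{eq:dom} holds. With \eqref{eq:contract}, it gives $\|\nu^\theta\|_{[\bar\rho]}^2\le C\|\nu_{\bar x}\|_{[\rho(\bar x)]}^2<\infty$. Thus $c_{\nu^\theta}\in\cT$. It also gives $\|\theta\circ\nu\|_{[\rho]}^2\le C\|\nu\|_{[\rho]}^2$ for all $\nu$ and all $\rho\in[\underline\rho,\bar\rho]$. The thinning operators are therefore uniformly bounded in this norm. They converge to the identity on finitely supported sequences, and hence converge strongly. Dominated convergence now yields $c_{\nu^\theta}\to c$ in $L_2(P)$, so that $c\in\cT$.
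\end{proof}

\begin{thm}\label{thm:eff}
Assume \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})}.

\textup{(i)} Under $P_{\beta_0+t/\sqrt n}$, $\cL(\beta_0)$ is asymptotically chi-squared with noncentrality $t'\cI t$. Let $\bar T_n$ be any randomized statistics that are exactly $N(0,\Id)$ on $\cP(\beta_0)$ and asymptotically linear at $P$. Then the limiting noncentrality of $|\bar T_n|^2$ is at most $t'\cI t$.

\textup{(ii)} If \textup{(\textbf{a.3})} also holds, then $\wt s$ is the efficient score and $\cI$ is the semiparametric information for $\beta$ in model \eqref{eq:model}. Hence $\wh\beta$ is regular and asymptotically efficient, and $C_n$ is asymptotically equivalent to the efficient Wald ellipsoid.
\end{thm}
\begin{proof}
Let $\bar\psi$ be the influence function of $\bar T_n$; its covariance matrix is $\Id$. Theorem \ref{thm:general} with $\cP_1=\{P\}$ and Lemma \ref{lem:span} show that its coordinates lie in $\cG$. By Le Cam's third lemma and Bessel's inequality, the noncentrality is
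\[
|\E[\bar\psi\,s't]|^2=|\E[\bar\psi\,\wt s\,'t]|^2\le t'\cI t.
\]
Equality holds for $\bar\psi=\psi$, which proves (i).

Under (\textbf{a.3}), Lemma \ref{lem:span} says that $\wt s$ is $s$ minus its projection onto $\cT$. This is the definition of the efficient score. By Theorem \ref{thm:est}, $\wh\beta$ is asymptotically linear with influence function $\cI^{-1}\wt s$. Such an estimator is regular and attains the bound of the convolution theorem \citep[Sections 25.3 and 25.4]{vdV}. The claim about $C_n$ is Theorem \ref{thm:main}(ii).
\end{proof}

\subsection{Poisson, negative binomial and binomial regressions}
In the three standard models, nothing is lost asymptotically by leaving the count distribution unspecified.

\begin{thm}\label{thm:adapt}
Assume \textup{(\textbf{a.1})} and \textup{(\textbf{a.2})}, and let $J$ be Poisson, negative binomial or binomial. Put $\omega:=\mu/(1+\gamma\mu)$ and $x_\omega:=\E[\omega X]/\E\omega$. Then
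\[
\cI=\E\big[\omega(X-x_\omega)(X-x_\omega)'\big].
\]
This is the information for $\beta$ in the parametric model in which the family and $\gamma$ are known and the intercept is unknown.
\end{thm}
\begin{proof}
Assumption (\textbf{a.3}) holds. In all three families the score for the intercept is $s_0=(Y-\mu)/(1+\gamma\mu)$, and $s=Xs_0$. Varying the intercept gives a path in $\cP(\beta_0)$, so $s_0$ is orthogonal to $\cG$.

The function $(X-x_\omega)s_0$ has conditional mean zero given $X$. Since $\E[Y\mid X,J]=\mu J/\E J$, its conditional mean given $J$ is
\[
(J/\E J-1)\,\E[\omega(X-x_\omega)]=0.
\]
Its coordinates therefore lie in $\cT^\perp=\cG$. Hence $\wt s=(X-x_\omega)s_0$, which is the parametric efficient score.
\end{proof}

\begin{rem}
One could obtain an exact test more simply by thinning every count to the smallest mean and then permuting the sample. For Poisson counts this retains only the information $(\operatorname{ess\,inf}\mu)\operatorname{Var}X$, which can be an arbitrarily small fraction of $\cI$.
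\end{rem}

\section{Conclusion}
We have characterized the asymptotically linear statistics that can be made exactly distribution-free: their influence functions must be approximable by gradients of bounded unbiased kernels. For count regression with an unknown count distribution, pairwise thinning supplies enough such kernels. It yields exact confidence regions and a robust MD estimator, both semiparametrically efficient under (\textbf{a.1})--(\textbf{a.3}).

The coverage statement holds at every sample size, but the statements on power are asymptotic. The constants in Lemma \ref{lem:gauss} have not been optimized, and we make no claim about power in small samples. We also do not know whether (\textbf{a.3}) can be removed from Theorem \ref{thm:eff}(ii). Finally, model \eqref{eq:model} does not allow a separate regression for the dispersion. Theorem \ref{thm:general} reduces the existence of exact and efficient tests in such larger models to the study of their unbiased kernels.

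\end{document}
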